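# Euclidean Embedding with Outliers: A Deterministic Reweighting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to delete few points from a finite metric space so that the rest embeds in Euclidean space with distortion $c$. When $k$ deletions suffice, the best previous polynomial-time algorithm known to us deletes $O(\varepsilon^{-1}k\log^2k)$ points and attains distortion $(1+\varepsilon)c$. We attain the same distortion with at most $3(1+c^2)(1+1/\varepsilon)k$ deletions, a *constant-factor* approximation for every fixed $c$ and $\varepsilon$. The algorithm is deterministic, allows deletion costs, and does not need the triangle inequality. Under the Unique Games Conjecture, the order $1/\varepsilon$ is optimal even for metrics, and the order $c^2$ is optimal for general dissimilarities.

## 1. Introduction

Our subject is the Euclidean representation of distance data that contains outliers. Given pairwise distances among $n$ objects, one seeks vectors that reproduce them up to a small multiplicative distortion. The least possible distortion can be computed by semidefinite programming (Linial et al., 1995). It is a worst-case quantity, however, and a small set of corrupted objects can make it large when all the others are exactly Euclidean.

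Sidiropoulos et al. (2017) therefore asked how few points must be deleted for a good embedding to exist. Chawla & Sheridan (2024) took up this question for multiplicative distortion and unrestricted dimension. If deleting $k$ points permits distortion $c$, their algorithm deletes $O(\varepsilon^{-1}k\log^2k)$ points and attains distortion $(1+\varepsilon)c$. They also showed that, under the Unique Games Conjecture (UGC), $k$ cannot be approximated within a factor below 2. This leaves open whether the factor has to grow with $k$, even when the distortion is a constant.

The growth in their bound comes from Lipschitz extension. They solve one semidefinite program that embeds all points and charges for those that are stretched. To bound its value, they extend the unknown embedding of the authentic points to the outliers. In general such an extension loses a factor that is unbounded in $k$ (Johnson & Lindenstrauss, 1984).

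We avoid this loss with the idea behind the robust PCA algorithm of Feng, Xu & Yan (2012). They solve the *non-robust* problem and lower the weight of every point according to its contribution to the solution, taking the largest step that keeps all weights nonnegative. In each round, either the solution is good or the outliers absorb a fixed share of the decrease. We prove the same dichotomy for embeddings, with an optimal dual certificate of the distortion in the role of the leading principal components. If the current set has distortion $D$, extension loses only a factor $D$, while the optimal certificate has strength $D$. These two factors cancel, however large $D$ is. We then show that the resulting dependence on each parameter cannot be improved in general.

## 2. Related Work

Work on embeddings with outliers falls into two groups. The first fixes a low-dimensional target. Sidiropoulos et al. (2017) give a 2-approximation for isometric embedding in any fixed dimension, together with bicriteria results for additive error. Bentert et al. (2025) give algorithms for isometric embedding parameterized by the dimension, and Chubarian & Sidiropoulos (2020) treat the line. The second group leaves the dimension free. Besides the result of Chawla & Sheridan (2024), it includes the metric Ramsey theorems (Bartal et al., 2005). These find a nearly Euclidean subset in every metric space, but may discard almost all points.

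Spectral outlier removal with a charging argument appears in Xu et al. (2010), in deterministic form in Feng et al. (2012), and later in the filters of Diakonikolas et al. (2016). Those analyses use a statistical model for the authentic points, and we have none. In our setting the charging argument is an instance of the local-ratio method of Bar-Yehuda & Even (1985). Our contribution is the score to which it is applied.

Extending a map by embedding its ambient space and then applying Kirszbraun's theorem is a standard device; see Makarychev & Makarychev (2016). Our lower bounds use a unique-games rounding bound of the type proved by Charikar et al. (2006), which we derive by correlated sampling in the manner of Barak et al. (2008). They also use the many-prover device of Feige (1998).

## 3. The Algorithm

We define the problem, describe the algorithm, and then state its guarantees and the lower bounds.

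### 3.1. Problem Setup

A *dissimilarity* on a finite set $X$ assigns a number $d(x,y)=d(y,x)>0$ to each pair of distinct points. The triangle inequality is assumed only when we call $d$ a metric. Each point has a cost $w(x)>0$. Costs, squared dissimilarities, $c^2$ and $\varepsilon$ are rational.

For $Y\subseteq X$, a map $F:Y\to\ell_2$ and a pair $e=\{x,y\}\subseteq Y$, the *squared stretch* is
$$s_F(e)=\frac{\|F(x)-F(y)\|^2}{d(x,y)^2}.$$
The distortion $c_2(Y)$ is the least $D\ge1$ such that some $F$ has $1\le s_F\le D^2$ on all pairs of $Y$. For $c\ge1$, let
$$\mathrm{Opt}_c=\min\{w(K):c_2(X\setminus K)\le c\}.$$
An *$(A,\gamma)$-approximation* is a set $R$ with $w(R)\le A\cdot\mathrm{Opt}_c$ and $c_2(X\setminus R)\le\gamma c$. Throughout, $\varepsilon>0$ and
$$\gamma=1+\varepsilon,\qquad\rho=1-\gamma^{-2}.$$
Note that $1/\rho\le1+1/\varepsilon$.

### 3.2. Deterministic Reweighting

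A *certificate* for $Y$ consists of a number $\Lambda$, a map $g:Y\to\ell_2$, and probability distributions $\mu,\nu$ on the pairs of $Y$, subject to the following condition.

**Condition 1.** *(I) $1\le s_g\le\Lambda$ on all pairs of $Y$. (II) Every $F:Y\to\ell_2$ satisfies*
$$\mathbb E_\mu s_F\ \ge\ (1-\rho/3)\,\Lambda\,\mathbb E_\nu s_F .$$

Thus $g$ is an embedding, and $(\mu,\nu)$ proves that it is nearly optimal. Maps are represented by their Gram matrices.

> **Algorithm 1.**
>
> **Input:** $(X,d,w)$ and parameters $c,\varepsilon,\kappa$.
>
> **Initialize** $\alpha_x:=w(x)$ for all $x$, and $Y:=X$.
>
> **repeat**
> 1. If $|Y|\le1$, stop. Otherwise compute a certificate $(\Lambda,g,\mu,\nu)$ for $Y$.
> 2. If $\Lambda\le\gamma^2c^2$, stop.
> 3. Give each $x\in Y$ the score $\tau(x):=\sum_{e\ni x}(\kappa\mu_e+\nu_e)$.
> 4. Set $\eta:=\min\{\alpha_x/\tau(x):\tau(x)>0\}$.
> 5. Update $\alpha_x:=\alpha_x-\eta\tau(x)$ for $x\in Y$, and set $Y:=\{x:\alpha_x>0\}$.
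>
> **Output:** $R:=X\setminus Y$.

For illustration, take a star with $m>3$ leaves, unit costs, $c=\kappa=1$ and small $\varepsilon$. An optimal certificate has $\Lambda=2(m-1)/m$, with $\mu$ uniform on the spokes and $\nu$ uniform on pairs of leaves. The center scores 1 and each leaf scores $3/m$. One step deletes the center and leaves a regular simplex.

The guarantees below are proved in Section 4.

**Theorem 1.** (Constant-Factor Performance) *For every dissimilarity, Algorithm 1 with $\kappa=c^2$ runs in polynomial time and outputs $R$ such that*
$$c_2(X\setminus R)\le(1+\varepsilon)c,\qquad w(R)\le3(1+c^2)\Big(1+\frac1\varepsilon\Big)\mathrm{Opt}_c .$$

For metrics, a different choice of $\kappa$ improves on the earlier bound for large $c$ as well.

**Theorem 2.** (Metric Inputs) *Let $d$ be a metric with an optimal deletion set of $k$ points. Run Algorithm 1 with $\kappa=1,2,4,\dots$, up to the first power of two that is at least $c^2$, and keep the cheapest output. This is an $(A,1+\varepsilon)$-approximation with*
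$$A=6\Big(1+\frac1\varepsilon\Big)\Big(1+\min\Big\{c^2,\ \frac{C_0\log(k+1)}{(1+\varepsilon)^2}\Big\}\Big),$$
*where $C_0$ is a universal constant.*

The logarithmic term comes from known extension estimates, which could also be inserted into the program of Chawla and Sheridan. It is the bound independent of $k$ that uses reweighting.

The next two results are proved in Sections 5 and 6. Both hold with unit costs and with $A,c,\varepsilon$ fixed.

**Theorem 3.** (Optimality) *Assume the UGC. Computing an $(A,1+\varepsilon)$-approximation is NP-hard in each of these cases:*

*(a) $d$ is a metric, $c=\sqrt2$, and $1\le A\le10^{-6}/\varepsilon$;*

*(b) $d$ is a general dissimilarity and $1\le A\le10^{-6}c^2/(1+\varepsilon)^2$.*

**Theorem 4.** (Hardness without the UGC) *There is a universal $\theta>0$ such that, for all sufficiently small $\varepsilon>0$, computing an $(\varepsilon^{-\theta},1+\varepsilon)$-approximation is NP-hard, even for metrics and $c=1$.*

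In particular, unless P = NP, no constant factor is possible without slack in the distortion.

## 4. Proof of Theorems 1 and 2

Fix an optimal deletion set $K$ and a map $f:X\setminus K\to\ell_2$ with $1\le s_f\le c^2$. A pair is *dirty* if it meets $K$, and *clean* otherwise. An iteration is *active* if it reaches step 3.

### 4.1. Computing the Certificate

This step is the semidefinite duality of Linial et al. (1995).

**Lemma 1.** *If $|Y|\ge2$, a rational certificate can be computed in polynomial time.*

*Proof.* Place one point of $Y$ at the origin, and let $P$ be the Gram matrix of the others. Then $s_F(e)=\langle L_e,P\rangle$ for explicit matrices $L_e\succeq0$ with $\sum_eL_e\succ0$. Consider the dual pair of programs
$$\min\{\Lambda:\ P\succeq0,\ 1\le\langle L_e,P\rangle\le\Lambda\ \text{ for all }e\},$$
$$\max\Big\{\sum_e\nu'_e:\ \mu,\nu'\ge0,\ \sum_e\mu_e=1,\ \sum_e(\mu_e-\nu'_e)L_e\succeq0\Big\}.$$
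A large regular simplex is strictly feasible for the first. Uniform $\mu$ with $\nu'=\mu/2$ is strictly feasible for the second. Both values therefore equal $c_2(Y)^2\ge1$.

These interior points have polynomial bit length, and the simplex also bounds the regions that must be searched. So the ellipsoid method finds feasible rational solutions within $\rho/6$ of the optimum. They satisfy $\sum_e\nu'_e\ge\Lambda-\rho/3\ge(1-\rho/3)\Lambda$. Let $\nu$ be $\nu'$ normalized. Taking the inner product of the dual constraint with the Gram matrix of $F$ gives (II). ∎

### 4.2. The Outliers' Share of Each Step

**Lemma 2.** *Suppose that $\kappa\ge c^2$, or that $d$ is a metric and $\kappa\ge C_0\log(|K|+1)/\gamma^2$. In every active iteration there is a map $F:Y\to\ell_2$ that agrees with $f$ on $Y\setminus K$ and has $s_F\le\kappa\Lambda$ on all dirty pairs.*

*Proof.* Let $G=Y\setminus K$. The claim is trivial if $G$ or $Y\cap K$ is empty, so assume neither is.

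Suppose first that $\kappa\ge c^2$. By Condition 1(I), $g$ is injective, and for $x,y\in G$,
$$\|f(x)-f(y)\|\le c\,d(x,y)\le c\,\|g(x)-g(y)\|.$$
Thus $f\circ g^{-1}$ is $c$-Lipschitz on $g(G)$. Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $h$ be such an extension and put $F=h\circ g$. Then $F=f$ on $G$, and $s_F\le c^2s_g\le c^2\Lambda$ on all pairs.

In the metric case we use the theorem of Johnson & Lindenstrauss (1984). It states that a $c$-Lipschitz map from at most $k$ points of a metric space into $\ell_2$ extends to the whole space with constant $cL$, where $L=O(\sqrt{\log(k+1)})$.

Following Naor & Rabani (2017), let $p(x)$ be a nearest point of $G$ to $x\in Y\cap K$. Restrict $f$ to the at most $|K|$ points $p(x)$, and extend this restriction to define $F$ on $Y\cap K$. Put $F=f$ on $G$. Pairs inside $K$ are stretched by at most $cL$. For $x\in Y\cap K$ and $y\in G$,
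$$\|F(x)-F(y)\|\le cL\,d(x,p(x))+c\,d(p(x),y)\le c(L+2)\,d(x,y).$$
Hence $s_F\le C_0c^2\log(|K|+1)$ for a suitable $C_0$. An active iteration has $c^2<\Lambda/\gamma^2$, which gives the claim. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2, every active iteration satisfies*
$$\sum_{x\in Y\cap K}\tau(x)\ \ge\ \frac{\rho}{3(1+\kappa)}\sum_{x\in Y}\tau(x).$$

*Proof.* Let $\mu_K$ and $\nu_K$ be the masses of the dirty pairs, and take $F$ from Lemma 2. Since $1\le s_F\le c^2$ on clean pairs,
$$\mathbb E_\mu s_F\le c^2+\kappa\Lambda\mu_K,\qquad\mathbb E_\nu s_F\ge1-\nu_K.$$
Insert these bounds into Condition 1(II) and divide by $\Lambda$:
$$\frac{c^2}{\Lambda}+\kappa\mu_K\ \ge\ (1-\rho/3)(1-\nu_K)\ \ge\ 1-\frac\rho3-\nu_K.$$
The iteration is active, so $c^2/\Lambda<1-\rho$. It follows that $\kappa\mu_K+\nu_K\ge2\rho/3$.

Every dirty pair has an endpoint in $K$, so the scores in $Y\cap K$ sum to at least $\kappa\mu_K+\nu_K$. All scores together sum to $2(1+\kappa)$. ∎

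### 4.3. Bounds on the Deleted Cost

Weights stay nonnegative, and each active iteration sends at least one to zero. The algorithm therefore stops after at most $|X|$ active iterations, and then $c_2(Y)\le\gamma c$.

Let $\eta_s$ and $\tau_s$ be the step and the scores in iteration $s$, with $\tau_s=0$ outside the current set. Every point satisfies $\sum_s\eta_s\tau_s(x)\le w(x)$, with equality on $R$. By Lemma 3,
$$w(R)\le\sum_s\eta_s\sum_{x\in X}\tau_s(x)\le\frac{3(1+\kappa)}\rho\sum_s\eta_s\sum_{x\in K}\tau_s(x)\le\frac{3(1+\kappa)}\rho\,w(K).\tag{1}$$

The scores depend on $Y$ but not on the weights, so they have polynomial bit length. Choose one point $x_s$ deleted in each iteration. The steps solve the nonsingular triangular system $\sum_{s'\le s}\eta_{s'}\tau_{s'}(x_s)=w(x_s)$. By Cramer's rule they also have polynomial bit length, so the running time is polynomial.

Taking $\kappa=c^2$ in (1) proves Theorem 1. For Theorem 2, let $\kappa^*$ be the minimum in its statement. One of the values tried satisfies $\kappa^*\le\kappa\le\max\{1,2\kappa^*\}$. Lemma 2 applies to it, and $1+\kappa\le2(1+\kappa^*)$. ∎

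## 5. Proof of Theorem 3

We reduce from systems of $m$ equations $e$ of the form $x_v-x_u=r_e$ over $\mathbb Z_q$. The *value* of a system is the largest fraction of its equations that can be satisfied at once.

Khot et al. (2007) prove the following under the UGC. For all $q\ge2$ and $\delta,\delta'\in(0,1)$, it is NP-hard to distinguish value at least $1-\delta-\delta'$ from value at most $q^{-\delta/(2-\delta)}+\delta'$. Their equations carry weights, which may be replaced by repetitions at an arbitrarily small loss. So for $\delta\le1/20$ and $q=\lceil e^{6/\delta}\rceil$, it is NP-hard to distinguish value at least $1-2\delta$ from value at most $1/10$.

Put $\xi=12\varepsilon$ in case (a) and $\xi=2\gamma^2/c^2$ in case (b). In both cases $A\xi\le12\cdot10^{-6}$. Set $\delta=2304\xi\le1/20$ and take $q$ as above. Since $\ln(8q)\le9/\delta$, we have
$$256\,\xi\ln(8q)\le1,\qquad4\delta A\le1/2.\tag{2}$$

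### 5.1. The Instance

For each variable $u$ and each $i\in\mathbb Z_q$, create $mq$ *nodes*, called copies of $(u,i)$. For each equation $e$ and each $i$, create one node $(e,i)$.

If $e$ reads $x_v-x_u=r_e$, then $(e,i)$ is *linked* to all copies of $(u,i)$ and of $(v,i+r_e)$. Copies of $(u,i)$ and $(u,j)$ with $i\ne j$ are *rivals*.

Each node $a$ contributes two points $a^+,a^-$ to $X$, with $d(a^+,a^-)^2=1/c^2$. Let $b=1/(c^2-1)$, so that $c^2b=1+b$. Between points of different nodes, $d^2$ is given by the table.

| Nodes | Equal signs | Opposite signs |
|---|---|---|
| linked | $b/c^2$ | $1+b$ |
| rivals | $b+\frac12$ | $(b+\frac12)/c^2$ |
| neither | $b$ | $b$ |

For $c=\sqrt2$, all squared dissimilarities lie in $[1/2,2]$. Any two distances are then within a factor 2, so $d$ is a metric.

### 5.2. Systems of High Value

Suppose an assignment $x$ satisfies a $1-2\delta$ fraction of the equations. Delete the points of all nodes $(e,i)$ with $e$ violated. These are at most $4\delta mq$ points.

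Give the copies of $(u,i)$ the color $i-x_u$. Give each remaining node $(e,i)$ the common color of the nodes linked to it. Rivals have different colors. Take orthonormal vectors, one $y_a$ per node and one $z_j$ per color, and set
$$f(a^\pm)=\sqrt{b/2}\;y_a\pm\tfrac12z_{\mathrm{color}(a)}.$$
The squared distance within a node is 1. For two nodes of one color it is $b$ for equal signs and $1+b$ for opposite signs. For nodes of different colors it is $b+\frac12$. Comparison with the table gives $1\le s_f\le c^2$.

Hence $\mathrm{Opt}_c\le4\delta mq$. By (2), an $(A,\gamma)$-approximation has at most $mq/2$ points.

### 5.3. Systems of Low Value

Suppose that deleting at most $mq/2$ points leaves a set with a map $f$ satisfying $1\le s_f\le\gamma^2c^2$. We show that the system has value at least $1/8$, which will complete the reduction.

Call a node *intact* if both of its points survive. At least half of the nodes $(e,i)$ are intact. Every $(u,i)$ has an intact copy, and we fix one.

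**Lemma 4.** *Intact nodes can be given vectors $p_a$ such that $\|p_a-p_{a'}\|^2\le\xi$ for linked nodes and $\|p_a-p_{a'}\|^2\ge1/2$ for rivals.*

*Proof.* In case (b), take $p_a=f(a^+)$. The table gives the bounds $\gamma^2b\le\xi$ and $b+\frac12$.

In case (a), take $p_a=f(a^+)-f(a^-)$, and write $[x,y]=\|f(x)-f(y)\|^2$. Expanding gives
$$\|p_a-p_{a'}\|^2=[a^+,a^-]+[a'^+,a'^-]+[a^+,a'^+]+[a^-,a'^-]-[a^+,a'^-]-[a^-,a'^+].$$
Here $b=1$ and $c^2=2$. For linked nodes the right side is at most $4\gamma^2-4\le\xi$. For rivals it is at least $1+3-3\gamma^2\ge1/2$. ∎

We now round these vectors, working in their finite-dimensional span. Let $t=4\sqrt{\ln(8q)}$. Let $\varphi_{u,i}$ be the density of $\mathcal N(tp_{u,i},I)$, and put $\varphi_u=\frac1q\sum_i\varphi_{u,i}$. Let $V_{u,i}$ be the Voronoi cell of $tp_{u,i}$ among the $q$ centers belonging to $u$. These centers are at least $t/\sqrt2$ apart, so $\varphi_{u,i}$ has mass at most $qe^{-t^2/16}=1/8$ outside $V_{u,i}$.

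Let $(e,i)$ be intact, and put $j=i+r_e$. Then $\|p_{u,i}-p_{v,j}\|\le2\sqrt\xi$. By Pinsker's inequality and (2), the total variation distance between $\varphi_{u,i}$ and $\varphi_{v,j}$ is at most $t\sqrt\xi\le1/4$. Consequently
$$\int_{V_{u,i}\cap V_{v,j}}\min(\varphi_u,\varphi_v)\ \ge\ \frac1q\Big(1-\frac14-\frac18-\frac18\Big)=\frac1{2q}.\tag{3}$$

Take a unit-rate Poisson process of triples (location $z$, height $h\ge0$, time). Each variable $u$ selects the earliest triple with $h\le\varphi_u(z)$, and takes the label $i$ for which $z\in V_{u,i}$.

The earliest triple below $\max(\varphi_u,\varphi_v)$ is uniform in a region of volume at most 2. If it lies below $\min(\varphi_u,\varphi_v)$, both variables select it. By (3), each intact $(e,i)$ thus contributes at least $1/(4q)$ to the probability that $e$ is satisfied. These events are disjoint for different $i$. The expected fraction of satisfied equations is therefore at least $1/8>1/10$. ∎

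## 6. Proof of Theorem 4

A Label Cover instance is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:[q]\to[q]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(u))=\ell(v)$. The PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998) give a constant $C$ with the following property. For every $\delta\le1/2$ there is $q\le\delta^{-C}$ for which it is NP-hard to distinguish satisfiable instances from those of value at most $\delta$.

Fix an integer $A\ge2$, and put
$$r=8A,\qquad\delta=\frac1{2r^6},\qquad M=8rq,\qquad\sigma=\frac1{2M^2}.$$

### 6.1. The Instance

Let $\mathcal T$ be the set of tuples $T=(v;u_1,\dots,u_r)$ in which each $u_i$ is a neighbor of $v$. Put $k=2|U||\mathcal T|$. We create *items*, each carrying a subset of $U\times\{0,\dots,q\}$. The points of $X$ are copies of the items.

- The empty set, each *block* $B_u=\{u\}\times\{0,\dots,q\}$, and each singleton $\{(u,0)\}$ have $Ak+1$ copies.
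- Each singleton $\{(u,a)\}$ with $a\in[q]$ has $|\mathcal T|$ copies.
- For $T\in\mathcal T$ and $b\in[q]$, the item $Z_{T,b}=\{(u_i,a):i\le r,\ \pi_{u_iv}(a)=b\}$ has $|U|$ copies.

Let $\beta_x=1/2$ for blocks and $\beta_x=0$ otherwise. For copies of different items put
$$d_0(x,y)^2=|x\triangle y|-\beta_x-\beta_y,$$
and for copies of one item put $d_0=0$. Finally, set $d^2=d_0^2+\sigma$ on distinct points.

For three different items, $d_0(x,y)^2\le d_0(x,z)^2+d_0(z,y)^2+2\beta_z$. A block has $d_0^2\ge1/2$ to every other item, so $\beta_z\le d_0(x,z)d_0(z,y)$. Hence $d_0$ satisfies the triangle inequality, and $d$ is a metric.

### 6.2. Satisfiable Instances

Given a satisfying labeling $\ell$, delete all copies of the items $\{(u,\ell(u))\}$ and $Z_{T,\ell(v)}$. This deletes $k$ points. The element $(u,\ell(u))$ now belongs to no item other than $B_u$.

Map each remaining point to its indicator vector, with the coordinates $(u,\ell(u))$ scaled by $1/\sqrt2$. Append a private coordinate of size $\sqrt{\sigma/2}$ for each point. This map is an isometry, so $\mathrm{Opt}_1\le k$.

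### 6.3. Instances of Low Value

Let the value be at most $\delta$, and delete at most $Ak$ points. An item is *lost* if all its copies are deleted. Let $L_u$ be the set of $a$ with $\{(u,a)\}$ lost, and let $L_T$ be the set of $b$ with $Z_{T,b}$ lost. Then $L_u\subseteq[q]$, and each family of lists has average size at most $2A$.

Choose $T$ uniformly, and put $P_i=\pi_{u_iv}(L_{u_i})$. By Markov's inequality, $|L_T|\ge r$ has probability at most $1/4$. So does the event that some $|L_{u_i}|$ exceeds $r^2$.

For $i\ne j$, let $p$ be the probability that $|L_{u_i}|,|L_{u_j}|\le r^2$ and $P_i\cap P_j\ne\emptyset$. Label each $u$ randomly from its list. Independently, label each $v$ by projecting a random list element of a random neighbor. Empty lists give arbitrary labels. This satisfies an expected fraction at least $p/r^4$ of the edges, so $p\le r^4\delta$. Summed over all pairs $\{i,j\}$, these probabilities are at most $1/4$.

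Some $T$ therefore has $|L_T|<r$ and pairwise disjoint $P_1,\dots,P_r$. One of these sets, say $P_i$, misses $L_T$. Consider the vector
$$\mathbf 1_{B_{u_i}}-\sum_{b\in P_i}\mathbf 1_{Z_{T,b}}.$$
It involves only surviving items, and its entries lie in $\{0,\pm1\}$. It vanishes at $(u_i,a)$ for $a\in L_{u_i}$, by the definition of $P_i$. It vanishes at every other lost singleton, by disjointness. So it is a signed sum of at most $r(q+1)$ surviving singletons.

Take one surviving copy of each item involved, and use the empty set to balance the coefficients. We obtain numbers $\lambda_x$ with
$$\sum_x\lambda_x\mathbf 1_x=0,\qquad\sum_x\lambda_x=0,\qquad\|\lambda\|_1\le2(r+1)(q+1)\le M.$$
Exactly one block occurs, with coefficient 1.

For any map $F$ into $\ell_2$,
$$\sum_{x\ne y}\lambda_x\lambda_y\|F(x)-F(y)\|^2=-2\Big\|\sum_x\lambda_xF(x)\Big\|^2\le0,\tag{4}$$
where the sum is over ordered pairs. For $F(x)=\mathbf 1_x$ this sum is zero. Using $\sum_{y\ne x}\lambda_y=-\lambda_x$, we get
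$$\sum_{x\ne y}\lambda_x\lambda_yd(x,y)^2=\sum_x(2\beta_x-\sigma)\lambda_x^2\ge1-\sigma M^2=\frac12.\tag{5}$$

All squared distances are at most $M$. If $1\le s_F\le D^2$ on the surviving points, the left sides of (4) and (5) differ by at most $(D^2-1)M^3$. Hence $D^2\ge1+1/(2M^3)$.

An $(A,1+\varepsilon)$-approximation thus distinguishes the two cases whenever $\varepsilon<1/(6M^3)$. We have $M\le A^{C'}$ for a universal $C'$. So $\theta=1/(4C')$ and $A=\lceil\varepsilon^{-\theta}\rceil$ work for all sufficiently small $\varepsilon$. ∎

## 7. Conclusions

We gave a deterministic algorithm for Euclidean embedding with outliers that alternates between computing an optimal embedding and lowering the weights of the points in its dual certificate. Its approximation factor depends on neither the number of points nor the number of outliers. For metrics with bounded target distortion the factor is $O(1/\varepsilon)$ as $\varepsilon\to0$, and under the UGC this order is optimal.

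Our lower bound of order $c^2$ uses inputs that violate the triangle inequality. For metrics with $c$ growing and $\varepsilon$ fixed, we do not know whether the factor $\min\{c^2,\log k\}$ can be reduced.
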